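# Scaling Laws for Universal Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal neural optimal transport (OT) solver is a single network that predicts the dual potential for every pair of measures, at every resolution. We determine how accurate such a network can be. The relevant resource is the number $B$ of global features it computes, which for a Fourier Neural Operator is proportional to layers × channels × modes. For the squared Euclidean cost on $[0,1]^d$ and small regularization $\epsilon$, the best worst-case error is $B^{-2/d}$ up to logarithms. The lower bound allows any depth, weights and activations. The upper bound squares the accuracy of histogram-based constructions and uses three layers for images. Depth is essential: the least number of layers that attains this rate is $\Theta(\log d)$. Finally, we show that the best initialization with $B$ features reduces the worst-case number of Sinkhorn iterations from $1/\epsilon$ to $1+B^{-2/d}/\epsilon$, again up to logarithms.

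## 1. Introduction

Many applications solve the entropic OT problem

$$
\mathrm{OT}_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)
$$

for one cost $c$ and many pairs $(\mu,\nu)$, where $\Pi(\mu,\nu)$ is the set of couplings. Amos et al. (2023) amortize this work by learning the dual potential on a given dataset. Geuter et al. (2025) ask for more. Their solver UNOT is a single Fourier Neural Operator (FNO), trained against an adversarial generator, and is meant to work on all datasets and at varying resolutions. As an initialization, it speeds up the Sinkhorn algorithm by factors of up to 7.4 in their experiments.

Their theory shows that an idealized generator reaches every input and that the training loss controls the error. It leaves open how small the error can be against such an adversary, which architecture this takes, and how many Sinkhorn iterations can be saved. The closest quantitative result we know pools each measure into a soft histogram (Chen & Wang, 2023). With $B$ cells, a histogram determines the transport cost to accuracy $B^{-1/d}$.

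**This paper makes the following contributions.**

- We show that the optimal worst-case error with $B$ global features is $B^{-2/d}$, up to logarithms (Theorem 2).
- We show that $1+\lceil\log_2(d+1)\rceil$ layers attain this rate, and that fewer than $\max\{2,\log_3(d/4)\}$ layers cannot (Theorem 3).
- We show that the rate is $B^{-1/d}$ for the Euclidean and spherical distances, the other two costs used by UNOT (Proposition 5).
- We determine the largest worst-case reduction in Sinkhorn iterations that a learned initialization can give (Theorem 7).

## 2. Background

**Notation.** Unless stated otherwise, $\mathcal X=[0,1]^d$ with $d\ge2$, and $c(x,y)=\|x-y\|^2$. We take $B\ge 2$ and $0\le\epsilon\le1/3$. We write $\bar\epsilon=\epsilon\log(1/\epsilon)$, with $\bar\epsilon=0$ at $\epsilon=0$. The volume of $U$ is $|U|$, and measures are identified with their densities. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d$. In Theorem 3(b) they may also depend on $L$.

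### 2.1 Optimal Transport

The soft transform of a bounded function $g$ is

$$
g^\nu(x)=-\epsilon\log\int e^{(g(y)-c(x,y))/\epsilon}\,d\nu(y).
$$

For $\epsilon=0$ it is the $\nu$-essential infimum of $c(x,\cdot)-g$. We measure the error of a predicted potential by

$$
\mathrm{gap}_\epsilon(g;\mu,\nu)=\mathrm{OT}_\epsilon(\mu,\nu)-\int g^\nu d\mu-\int g\,d\nu\ \ge\ 0 .
$$

This is the error of the dual estimate of the transport cost. Up to a term independent of $g$, it is also the training loss of Amos et al. (2023).

### 2.2 The Sinkhorn Algorithm

For $\epsilon>0$ and an initialization $g^0$, the algorithm computes $f^k=(g^k)^\nu$ and $g^{k+1}=(f^k)^\mu$. The plan

$$
\pi^k=e^{(f^k(x)+g^k(y)-c(x,y))/\epsilon}\,\mu\otimes\nu
$$

has first marginal $\mu$. Let $\pi^k_2$ be its second marginal and $\mathrm{err}_k=\|\pi_2^k-\nu\|_1$. We write $T_\eta$ for the first $k$ with $\mathrm{err}_k\le\eta$, which is the usual stopping rule.

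### 2.3 Neural Operators

**Definition 1.** A *network with $L$ layers and $B$ features* maps bounded probability densities $\mu,\nu$ to a function $\mathrm S(\mu,\nu)$ through

$$
\mathbf b_\ell=\int_{\mathcal X}\theta_\ell\big(x,\mu(x),\nu(x),\mathbf b_{<\ell}\big)\,dx\in\mathbb R^{B_\ell}\quad(\ell=1,\dots,L),
$$

$$
\mathrm S(\mu,\nu)(y)=\theta_{L+1}\big(y,\mu(y),\nu(y),\mathbf b_{\le L}\big),
$$

where $\sum_\ell B_\ell\le B$. The $\theta_\ell$ are Borel maps that, for each value of the features, are bounded on bounded sets. The *worst-case error* of $\mathrm S$ is

$$
\mathcal E_\epsilon(\mathrm S)=\sup_{\mu,\nu}\mathrm{gap}_\epsilon(\mathrm S(\mu,\nu);\mu,\nu).
$$

In an FNO (Li et al., 2021), the hidden state at $x$ is a function of $x$, the input at $x$, and the Fourier coefficients computed so far. An FNO with $L$ layers, $w$ channels and $K$ modes therefore fits the definition with $B=2LwK$. This remains true if the coefficients pass through a nonlinear network, as they do in UNOT. The definition also covers spherical FNOs, sum-pooling networks, and the Gaussian initialization of Thornton & Cuturi (2023).

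Images enter as piecewise constant densities. If the $\theta_\ell$ are continuous and $\epsilon>0$, then the features, the gap and the Sinkhorn iterates are continuous under bounded almost-everywhere convergence of the input. In that case our lower bounds are witnessed by images of every sufficiently fine resolution.

Our main upper bound uses a much smaller class. In a *routing network*, each feature is an integral $\int\psi(x,\mathbf b_{<\ell})\,d\mu(x)$ or $\int\psi(x,\mathbf b_{<\ell})\,d\nu(x)$, and the output depends only on $y$ and the features. The maps $\psi$ and the output map are computed by threshold networks of size $B^{O(1)}$. Routing networks accept arbitrary probability measures, including discrete ones.

## 3. Optimal Rates for Universal Solvers

All proofs are in Appendix B.

### 3.1 The Number of Features

Let $L_d=1+\lceil\log_2(d+1)\rceil$, so that $L_2=L_3=3$.

**Theorem 2.**

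*(a) Every network with $B$ features, of any depth, satisfies*

$$
\mathcal E_\epsilon(\mathrm S)\ge C^{-1}B^{-2/d}-C\bar\epsilon .
$$

*(b) There is a routing network with $B$ features and $L_d$ layers such that, for all $\epsilon$ and all probability measures $\mu,\nu$ on $\mathcal X$,*

$$
\mathrm{gap}_\epsilon(\mathrm S(\mu,\nu);\mu,\nu)\le CB^{-2/d}\log^4B+C\bar\epsilon .
$$

*With $1\le L<L_d$ layers, the same holds with $B^{-\frac2d(1-2^{-L})}$ in place of $B^{-2/d}$.*

Part (a) needs no bound on weights or numerical precision. Its proof uses densities that take only two values, on which every pointwise nonlinearity is affine.

To see the difficulty in (b), take cells of side $h=B^{-1/d}$. Their masses and barycenters determine integrals of smooth functions to accuracy $h^2$. However, OT potentials have kinks, and if $\mu$ concentrates near a kink the accuracy is only $h$. Our network uses each layer to choose thin, suitably oriented cells for the next one. It does not know the potential, so it chooses cells that work for all convex functions at once.

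### 3.2 The Number of Layers

Theorem 2(b) gives a weaker rate for shallow networks. The next result shows that some loss is unavoidable, however powerful the pointwise maps are.

**Theorem 3.** *Let $\mathrm S$ have $B$ features and $L$ layers.*

*(a) If $L=1$, then $\mathcal E_\epsilon(\mathrm S)\ge C^{-1}B^{-\frac{3}{2d}}-C\bar\epsilon$.*

*(b) If $d\ge5$, then $\mathcal E_\epsilon(\mathrm S)\ge C^{-1}B^{-\frac{2}{d-4}(1-3^{-L})}-C\bar\epsilon$.*

In the proof of (b), an adversary hides a constant fraction of the mass near a random hypersurface that bends at $L+1$ scales. Each layer uncovers only one more scale. The exponent in (b) is smaller than $2/d$ exactly when $d>4\cdot3^L$, which gives the following.

**Corollary 4.** *The least $L$ for which networks with $L$ layers attain $\mathcal E_0=B^{-2/d+o(1)}$ satisfies*

$$
\max\{2,\log_3(d/4)\}\le L\le1+\lceil\log_2(d+1)\rceil .
$$

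### 3.3 Other Costs and Parameter Counts

For distance costs the rate is slower, and depth does not help.

**Proposition 5.** *Let $c$ be the Euclidean distance on $[0,1]^d$ or the geodesic distance on the sphere $S^d$. Every network with $B$ features has $\mathcal E_\epsilon\ge C^{-1}B^{-1/d}-C\bar\epsilon$. Some one-layer network has $\mathcal E_\epsilon\le CB^{-1/d}+C\bar\epsilon$.*

We return to the squared cost. A standard FNO has at least a constant times $B$ parameters. By Theorem 2(a), it therefore needs $\Omega(\delta^{-d/2})$ parameters for error $\delta\ge\bar\epsilon$. This exponent can be matched to within an additive constant by a deep network with smooth pointwise maps.

**Proposition 6.** *For $0<\delta\le1/2$, there is a network of softmax pooling layers with $\mathcal E_\epsilon\le C\delta+C\bar\epsilon$ whose pointwise maps use $O(\delta^{-d/2-2}\log(1/\delta))$ scalar operations in total.*

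## 4. Initializing the Sinkhorn Algorithm

A large initial gap does not by itself imply slow convergence, so the lower bound below needs a separate argument.

**Theorem 7.** *Let $\epsilon>0$ and $0<\eta\le1/10$, and start the Sinkhorn algorithm at $g^0=\mathrm S(\mu,\nu)$.*

*(a) For every network with $B$ features, of any depth, there are densities $\mu,\nu\le5$ with*

$$
T_\eta\ge\frac{B^{-2/d}}{C\,\epsilon\log(1/\epsilon)}-1 .
$$

*(b) For the network of Theorem 2(b) with $L_d$ layers, and all $\mu,\nu$,*

$$
T_\eta\le\frac C{\eta^2}\left(\frac{B^{-2/d}\log^4B}{\epsilon}+\log\frac1\epsilon\right).
$$

Fix the tolerance $\eta$ and ignore logarithms. The initialization $g^0=0$ needs $1/\epsilon$ iterations in the worst case. The Gaussian initialization has $B=O(d^2)$ and does no better. The largest worst-case reduction available with $B$ features is a factor $\min\{B^{2/d},1/\epsilon\}$. For images, this factor is linear in the number of features until it saturates.

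## 5. Related Work

**Amortized OT.** Learned initializations were proposed by Amos et al. (2023), Geuter et al. (2025) and Truong & Nguyen (2026). Chen & Wang (2023) approximate Wasserstein distances with one round of pooling, whose width is a covering number. Gödeke & Fernsel (2025) prove a qualitative approximation theorem with applications to OT. These works do not determine the optimal error at a given size or depth.

**Neural operators.** Lanthaler et al. (2023) show that a single averaging layer is universal when its width is unrestricted, and Definition 1 generalizes their nonlocal architecture. Lanthaler & Stuart (2023) prove size lower bounds for worst-case operators in smoothness classes. Our bounds concern one explicit operator.

**Adaptive measurements.** The proof of Theorem 2(a) combines Lyapunov's theorem with the classical argument that adaptive linear measurements do not help on symmetric sets. They can help on nonsymmetric sets; see Krieg et al. (2024) for both facts. The exponent $3/(2d)$ in Theorem 3(a) is that of the $L^2$ widths of ReLU ridge functions (Siegel & Xu, 2024). Lemma B.6 adapts spectral methods for bounding rank, such as that of Forster (2002).

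**Convex geometry and sampling.** Our cells are built from Macbeath regions (Ewald et al., 1970). Lemma B.3 is a functional form of their standard properties and of the primal–polar correspondence of Arya et al. (2022). The log-volume potential in Lemma B.4 is borrowed from online learning (Hazan et al., 2007). The exponent $2/d$ also governs estimation of the cost from random samples when $d>4$ (Chizat et al., 2020). That guarantee holds on average over the samples, whereas ours is deterministic and includes $d\le4$.

**Sinkhorn complexity.** Theorem 7(b) follows from Theorem 2(b) by the ascent argument of Altschuler et al. (2017). Proposition 6 unrolls the iterative Bregman projections of Benamou et al. (2015), analyzed as in Kroshnin et al. (2019).

## 6. Discussion

We determined, up to logarithms, the accuracy and the reduction in Sinkhorn iterations that a universal solver can obtain from $B$ global features. We also determined the required depth up to a constant factor.

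The results have limits. The networks are constructed by hand, and we do not show that training finds them. The network of Theorem 2(b) uses threshold gates and pointwise maps of polynomial size, so Theorem 7 counts iterations rather than running time. The error bounds match only when $\bar\epsilon$ is small compared with $B^{-2/d}$. It remains open whether images need two layers or three, and which base of the logarithm in Corollary 4 is correct.

## Appendix A. Background

### A.1 Standard Results

**Lyapunov's theorem.** Given $0\le\rho\le1$ on a Borel set $W$ and finitely many integrable functions $f_i$, there is $A\subset W$ with $\int_Af_i=\int_W\rho f_i$ for all $i$.

**Fan's inequality** (Fan, 1972). Let $\mathcal K$ be compact and convex, and let $U:\mathcal K^2\to\mathbb R$ be continuous and concave in its second argument. Then $\min_F\max_{F'}U(F,F')\le\max_FU(F,F)$.

**Rosenthal's inequality** (Johnson et al., 1985). For independent centered $v_i$ and $q\ge2$, we have $\|\sum v_i\|_q\le Cq\max\{N_2(v),N_q(v)\}$, where $N_s(v)=(\sum_i\mathbb E|v_i|^s)^{1/s}$.

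**Entropic bias** (Genevay et al., 2019, Theorem 1). For our costs, $0\le\mathrm{OT}_\epsilon-\mathrm{OT}_0\le C\bar\epsilon$.

**Approximate subgradients** (Hiriart-Urruty & Lemaréchal, 1993, Chapter XI). For a finite convex $\Phi$ and $t>0$, the set $\partial_t\Phi(x)=\{y:\Phi(x)+\Phi^*(y)-\langle x,y\rangle\le t\}$ has support function $v\mapsto\inf_{\lambda>0}(\Phi(x+\lambda v)-\Phi(x)+t)/\lambda$.

**Convex sets.** A compact convex set $K$ with interior and centroid $0$ satisfies $K\subset d\,(K\cap-K)$. We call a compact convex set $S=-S$ with interior a *body*. By John's theorem, a body and its polar satisfy $|S||S^\circ|\gtrsim1$.

### A.2 Second Differences

Let $\mathcal F$ be the set of convex functions on $\mathbb R^d$ with subgradients in $[-1,1]^d$. For the squared cost, every soft or hard transform has the form $\|x\|^2-2\phi(x)$ with $\phi\in\mathcal F$. On any fixed ball, a constant multiple of $\|x\|^2$ agrees with a member of $\mathcal F$.

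For a convex $\phi$ and a body $S$, define

$$
\Delta_v\phi(x)=\phi(x+v)+\phi(x-v)-2\phi(x),\qquad a_\phi(x,S)=\max_{v\in S}\Delta_v\phi(x).
$$

As a function of $v$, the second difference is convex, nonnegative and zero at $0$. Hence, for $\lambda\le1$,

$$
a_\phi(x,\lambda S)\le\lambda\,a_\phi(x,S),\qquad a_\phi(x,\tfrac12S)\le2^d\operatorname*{avg}_{v\in S}\Delta_v\phi(x).\tag{1}
$$

The second bound is Jensen's inequality on $v+\frac12S\subset S$. If $l$ is a supporting affine function at $x$, then $0\le\phi-l\le a_\phi(x,S)$ on $x+S$. Therefore

$$
y+S'\subset x+S\quad\Longrightarrow\quad a_\phi(y,S')\le2a_\phi(x,S).\tag{2}
$$

For $\phi\in\mathcal F$, the integral of $\Delta_v\phi$ along any line parallel to $v$ is $O(\|v\|^2)$. With (1), this gives

$$
\int_{\mathcal X}a_\phi(x,[-r,r]^d)\,dx\lesssim r^2.\tag{3}
$$

## Appendix B. Proofs

### B.1 Two Reductions

This subsection applies to all three costs. Let $f$ be $C$-Lipschitz on a compact set $W$. Let $\rho$ be a probability measure on $W$ giving mass $\gtrsim\epsilon^d$ to every $\epsilon$-ball centered in $W$. Restricting the integral to a ball around a minimizer shows that

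$$
0\le f^\rho(y)-\min_{x\in W}\big(c(x,y)-f(x)\big)\le C\bar\epsilon.\tag{4}
$$

Write $f^c(y)=\min_{x\in\mathcal X}(c(x,y)-f(x))$.

**Lemma B.1.** *Let $g$ be bounded.*

*(i) If $f(x)+g(y)\le c(x,y)$ everywhere, then $\mathrm{gap}_\epsilon(g)\le\mathrm{OT}_0-\int f\,d\mu-\int g\,d\nu+C\bar\epsilon$.*

*(ii) If $f=g^\nu$, then $\mathrm{OT}_0-\int f\,d\mu-\int f^c\,d\nu\le\mathrm{gap}_\epsilon(g)+C\bar\epsilon$.*

*Proof.* For (i), use $g^\nu\ge f$ and the entropic bias bound. For (ii) with $\epsilon=0$, note that $g\le f^c$ holds $\nu$-almost everywhere. For $\epsilon>0$, let $\rho$ be uniform on $\mathcal X$. Fubini's theorem gives $\int e^{(g-f^\rho)/\epsilon}d\nu=1$. By Jensen's inequality and (4), $\int g\,d\nu\le\int f^\rho d\nu\le\int f^cd\nu+C\bar\epsilon$. Finally, $\mathrm{OT}_0\le\mathrm{OT}_\epsilon$. ∎

Fix a network, a density $\nu$, a set $W$ on which $\nu=0$, and a number $M$. Call a probability density $\mu\le M1_W$ *admissible*. Define its *relaxed features* recursively by

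$$
\mathbf b_\ell(\mu)=\int_{\mathcal X}\theta_\ell(x,0,\nu(x),\mathbf b_{<\ell})\,dx+\int_W\frac{\theta_\ell(x,M,0,\mathbf b_{<\ell})-\theta_\ell(x,0,0,\mathbf b_{<\ell})}{M}\,\mu(x)\,dx .
$$

Let $V_\ell(\mu)$ be the space of functions on $W$ spanned by $1$ and the coordinates of these fractions in layers $1,\dots,\ell$. It has dimension at most $B+1$ and depends only on $\mathbf b_{<\ell}(\mu)$.

**Lemma B.2.** *The following hold for admissible densities.*

*(i) If $\mu'-\mu\perp V_\ell(\mu)$, then $\mathbf b_{\le\ell}(\mu')=\mathbf b_{\le\ell}(\mu)$.*

*(ii) Given finitely many Borel sets, there is an admissible $\tilde\mu$ that gives them the same masses as $\mu$ and whose true features are $\mathbf b(\mu)$. We call $\tilde\mu$ a realization of $\mu$. On $\{\nu>0\}$, the output $\mathrm S(\tilde\mu,\nu)$ is determined by $\mathbf b(\mu)$.*

*(iii) If $\mathbf b(\mu^+)=\mathbf b(\mu^-)$, then*

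$$
\mathcal E_\epsilon(\mathrm S)\ge\tfrac12\mathrm{OT}_0(\mu^+,\nu)+\tfrac12\mathrm{OT}_0(\mu^-,\nu)-\mathrm{OT}_0\big(\tfrac{\mu^++\mu^-}2,\nu\big)-C\bar\epsilon .
$$

*Proof.* Part (i) follows by induction on the layer. For (ii), Lyapunov's theorem gives $\tilde\mu=M1_A$ such that $\tilde\mu-\mu$ is orthogonal to $V_L(\mu)$ and to the given indicators. For a density of this form, the relaxed and true features coincide.

For (iii), realizations of $\mu^\pm$ produce the same $f=g^\nu$. Average Lemma B.1(ii) over the two, and apply weak duality to their mean. The realizations can be taken arbitrarily close to $\mu^\pm$ in the weak topology, in which $\mathrm{OT}_0$ is continuous. ∎

### B.2 Proof of Theorem 2(a)

Let $c$ be the $p$-th power of the distance, with $p\in\{1,2\}$. Choose $n=2B+2$ interior points at mutual distance at least $h\gtrsim B^{-1/d}$. Within distance $h/20$ of the $i$-th point, take disjoint balls $A_i$ and $A_i'$. Let $\nu$ spread mass $1/n$ uniformly on each $A'_i$. For $s\in[-1,1]^n$, let $\mu^s$ spread mass $(1+s_i)/n$ uniformly on $A_i$. Take $W=\bigcup A_i$ and $M$ large enough to bound all these densities.

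Let $s$ be an extreme point of $\{s\in[-1,1]^n:\mu^s-\mu^0\perp V_L(\mu^0)\}$. All but at most $B+1$ of its coordinates are $\pm1$. The densities $\mu^s$ and $\mu^{-s}$ have the same relaxed features, and each must move mass at least $1/4$ over distance at least $0.9h$. Their mean $\mu^0$ has transport cost at most $(0.1h)^p$. Lemma B.2(iii) gives $\mathcal E_\epsilon\ge h^p/8-C\bar\epsilon$. The case $p=1$ is the lower bound in Proposition 5. ∎

### B.3 Proof of Theorem 2(b)

For $\Phi=\|\cdot\|^2+\phi$ with $\phi\in\mathcal F$, and $0<t\le C$, define

$$
R_t(x)=\{v:\Delta_v\Phi(x)\le t\}.
$$

This is a body contained in the ball of radius $\sqrt t$.

**Lemma B.3.**

*(i) If $y\in x+\frac18R_t(x)$, then $\frac14R_t(x)\subset R_t(y)\subset4R_t(x)$.*

*(ii) If $U\subset[-C,C]^d$, then $\int_U|R_t(x)|^{-1}dx\lesssim t^{-d/2}|U|^{1/2}$.*

*Proof.* (i) Whenever $y\in x+\frac12R_t(x)$, (2) gives $a_\Phi(y,\frac12R_t(x))\le2t$, so $\frac14R_t(x)\subset R_t(y)$ by (1). Under the stated hypothesis it follows that $x\in y+\frac12R_t(y)$, and we can exchange $x$ and $y$.

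(ii) Let $s(x,y)=\Phi(x)+\Phi^*(y)-\langle x,y\rangle\ge0$ and $K_x=\partial_t\Phi(x)$. For $x\in U$, these sets have interior and lie in a fixed ball. Let $y_x$ be the centroid of $K_x$, and put $D_x=(K_x-y_x)\cap(y_x-K_x)$.

Suppose $v\notin R_t(x)$. After subtracting a supporting affine function, and replacing $v$ by $-v$ if needed, we have $\Phi\ge\Phi(x)=0$ and $\Phi(x+v)\ge t/2$. The support function formula then shows that $\langle\cdot,v\rangle$ varies by at least $t/2$ on $K_x$. Since $K_x-y_x\subset dD_x$, we conclude that

$$
tD_x^\circ\subset4d\,R_t(x),\qquad\text{and hence}\qquad|D_x|\gtrsim t^d/|R_t(x)|.
$$

Let $A=\{x\in U:|R_t(x)|\le\alpha\}$. The set of pairs $(x,y)$ with $x\in A$ and $y\in y_x+\frac12D_x$ has volume $\gtrsim|A|t^d/\alpha$. If $(x,y)$ and $(x',y)$ are two such pairs and $w\in\frac12D_x$, then

$$
\langle x'-x,w\rangle=s(x,y+w)+s(x',y)-s(x,y)-s(x',y+w)\le2t .
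$$

Thus $x'-x\in4tD_x^\circ\subset16d\,R_t(x)$. Each section at fixed $y$ therefore has volume $\lesssim\alpha$, and $y$ ranges over a bounded set. Hence $|A|\lesssim\alpha^2t^{-d}$. The integral in (ii) is at most $\int_0^\infty\min\{|U|,Ct^{-d}\lambda^{-2}\}\,d\lambda\lesssim t^{-d/2}|U|^{1/2}$. ∎

Let $h$ be a small negative power of $2$, and put $\Lambda=\log(1/h)$. Let $U\subset\mathcal X$ be a union of grid cubes of side $h$. A *mesh* of $U$ is a finite partition into pieces $P$, together with points $x_P\in\mathcal X$ and bodies $S_P$ of diameter at most $C$, such that $P\subset x_P+\frac18S_P$. Its *error* is

$$
\sup_{\phi\in\mathcal F}\sum_P\mu(P)\,a_\phi(x_P,S_P).
$$

**Lemma B.4.** *Suppose a mesh of $U$ has error at most $G\in[h^2,1]$, and let $k\ge512\sqrt G/h$. From the masses $\mu(P)$ alone, one can construct a mesh of $U$ with error $O(\Lambda G/k)$ and with $O(k^dG^{-d/2}|U|^{1/2})$ pieces.*

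*Proof.* **Step 1: one geometry for all convex functions.** Let $K=\lceil1/G\rceil$ and $\Phi_0=\|\cdot\|^2$. Given $\Phi_i$, choose for each piece a height $t_{P,i}\in\{G,2G,4G,\dots\}$ with

$$
a_{\Phi_i}(x_P,S_P)\le t_{P,i}\le4\big(a_{\Phi_i}(x_P,S_P)+G\big).
$$

Let $R_{P,i}$ be the body $R_{t_{P,i}}(x_P)$ of $\Phi_i$, and put

$$
\Psi_i(\phi)=\sum_P\mu(P)\operatorname*{avg}_{v\in R_{P,i}}\Delta_v\phi(x_P).
$$

Choose $\phi_i\in\mathcal F$ that maximizes $\Psi_i$ to within $G$, and set $\Phi_{i+1}=\Phi_i+\phi_i/K$. Do this for $0\le i<K$.

Fix $P$ and a height $t\in[G,C]$. The numbers $Z_i=\int e^{-\Delta_v\Phi_i(x_P)/t}dv$ decrease from $Z_0\lesssim1$ to $Z_K\gtrsim t^d$. Suppose $t_{P,i}=t$. Convexity gives $Z_i\lesssim|R_{P,i}|$. On $R_{P,i}$ the integrand is at least $1/e$, and $\Delta_v\phi_i(x_P)/(Kt)\lesssim1$. Therefore

$$
\log\frac{Z_i}{Z_{i+1}}\ge\frac{Z_i-Z_{i+1}}{Z_i}\gtrsim\frac1{Kt}\operatorname*{avg}_{v\in R_{P,i}}\Delta_v\phi_i(x_P).
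$$

Multiply by $t$. Sum over the steps with height $t$, then over the dyadic heights used by $P$, and then over $P$ with weights $\mu(P)$. This gives

$$
\frac1K\sum_i\Psi_i(\phi_i)\lesssim\Lambda\sum_P\mu(P)\big(a_{\Phi_K}(x_P,S_P)+G\big)\lesssim\Lambda G .
$$

Fix a step with $\Psi_i(\phi_i)\lesssim\Lambda G$, and drop the index $i$. Then $S_P\subset R_P$, and (1) yields

$$
\sup_{\phi\in\mathcal F}\sum_P\mu(P)\,a_\phi(x_P,\tfrac12R_P)\lesssim\Lambda G.\tag{5}
$$

**Step 2: covering.** For each height $t$ in use, select points $y\in U$ one at a time, each outside the sets $y'+\frac1kR_t(y')$ of the earlier points. Stop when these sets cover $U$.

The smaller sets $y+\frac1{17k}R_t(y)$ are disjoint. Indeed, if those of $y$ and an earlier $y'$ met, Lemma B.3(i) would give $R_t(y)\subset16R_t(y')$, and so $y\in y'+\frac1kR_t(y')$.

These sets lie in the $(\sqrt t/k)$-neighborhood $U_t$ of $U$. Since $\sqrt t/k\le h\sqrt{t/G}$, we have $|U_t|\lesssim(t/G)^{d/2}|U|$. By Lemma B.3, the number of selected points is at most

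$$
Ck^d\int_{U_t}\frac{dx}{|R_t(x)|}\lesssim k^dG^{-d/2}|U|^{1/2}(t/G)^{-d/4}.
$$

Summing over dyadic $t\ge G$ gives the stated count.

**Step 3: the new mesh.** Assign each $x\in P$ to the first selected point $y$ of height $t=t_P$ with $x\in y+\frac1kR_t(y)$. The new piece indexed by $(t,y)$ has center $y$ and body $\frac8kR_t(y)$.

Two applications of Lemma B.3(i) give $R_t(y)\subset4R_t(x)\subset16R_P$. Hence $y\in x_P+\frac14R_P$ and $\frac8kR_t(y)\subset\frac{512}k\cdot\frac14R_P$. By (1) and (2),

$$
a_\phi\big(y,\tfrac8kR_t(y)\big)\le\tfrac{1024}k\,a_\phi(x_P,\tfrac12R_P).
$$

Integrate over $x$ with respect to $\mu$ and apply (5). ∎

*Proof of Theorem 2(b).* We may assume that $B$ is large. The network treats $\mu$ and $\nu$ separately and in the same way.

**The layers.** The first layer measures the masses of the grid cubes of side $h$. Assign a cube $Q$ to the smallest class $\rho\in\{1,2,4,\dots,1/h\}$ with $\mu(Q)\le\rho h^d$, or to the class $1/h$ if there is none. The union $U_\rho$ of a class has volume at most $2/\rho$.

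The cubes of $U_\rho$, with bodies $[-4h,4h]^d$, form a mesh with error $O(\rho h^2)$. For $\rho<1/h$ this follows from (2) and (3). For $\rho=1/h$ it follows from the Lipschitz bound on $\phi$.

Suppose the mesh measured in layer $r$ has error at most $G=C_r\Lambda^2h^2\rho^{\beta_r}$, with $\beta_r>0$. Apply Lemma B.4 with $k=512\rho^{1/(2d)}\sqrt G/h$. The new mesh has $O(h^{-d})$ pieces and error

$$
O\big(\Lambda h\sqrt G\,\rho^{-1/(2d)}\big)=O\big(\Lambda^2h^2\rho^{\beta_r/2-1/(2d)}\big).
$$

Layer $r+1$ measures its masses. Starting from $\beta_1=1$, we obtain

$$
\beta_r=(1+1/d)\,2^{1-r}-1/d\le2^{1-r}.
$$

This is positive for $r<L_d$ and nonpositive for $r=L_d$.

The last layer also measures the first moments of the pieces. Let $\hat\mu$ place the mass of each piece at its barycenter. This preserves integrals of affine functions on each piece. Summing over the $O(\Lambda)$ classes gives

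$$
\sup_{\phi\in\mathcal F}\Big|\int\phi\,d(\mu-\hat\mu)\Big|\le\delta:=C\Lambda^3h^{2-\max\{\beta_L,0\}}.
$$

The network uses $O(\Lambda h^{-d})$ features, so we can take $h\lesssim(\log B/B)^{1/d}$. Then $\delta$ has the order stated in the theorem.

**The output.** Solve the unregularized dual problem for $(\hat\mu,\hat\nu)$. Extend the solution by two hard transforms to a feasible pair $(f,g)$ on $\mathcal X$, and output $g$. The dual value of any pair of hard transforms changes by $O(\delta)$ when $(\hat\mu,\hat\nu)$ is replaced by $(\mu,\nu)$. Hence $(f,g)$ is $O(\delta)$-optimal for $(\mu,\nu)$, and Lemma B.1(i) applies.

**Polynomial size.** Round every point to a lattice of spacing $B^{-C}$ before routing it. Read the features to $O(\log B)$ bits, rounding masses upward. For large $C$ this changes the estimates above by negligible amounts, and Step 2 only needs to cover lattice points.

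Every body that occurs contains a ball of radius $B^{-O(1)}$. The maxima and averages in Step 1 can therefore be computed on a finer lattice of polynomial size, with error much smaller than $G$. Finding $\phi_i$ is then a linear program in its values and subgradients at lattice points, and we extend the solution as a maximum of affine functions. There are at most $h^{-2}$ such programs for each class and layer. The final dual problem is also a linear program.

Thus the piece containing $x$ and the value $g(y)$ are computable in time $B^{O(1)}$ from the rounded data. Threshold networks of polynomial size can perform both the rounding and the computation. ∎

For the upper bound in Proposition 5, measure both histograms on $\lfloor B/2\rfloor$ cells of diameter $O(B^{-1/d})$ and use the same output step. Hard transforms are now $1$-Lipschitz, so $\delta\lesssim B^{-1/d}$. ∎

### B.4 Proof of Theorem 3(a)

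From here on, $m=d-1$ and $x=(z,v)\in\mathbb R^m\times\mathbb R$. The source measure lives on $W=[0,1]^m\times[0,\frac13]$ and the target on $Y=[0,1]^m\times[\frac23,1]$.

**Lemma B.5.** *Let $\eta\in L^1\cap L^2(\mathbb R)$ satisfy $|\hat\eta(\tau)|^2\le A|\tau|^m$. Let $e$ be measurable, and let $f\in L^2(\mathbb R^d)$ have bounded support. Then*

$$
\int_{\mathbb R^m}\!\int_{\mathbb R}\Big|\int\eta\big(v-e(z)-a-\langle p,z\rangle\big)f(z,v)\,dz\,dv\Big|^2da\,dp\lesssim A\|f\|_2^2 .
$$

*Proof.* A vertical shear preserves $\|f\|_2$, so assume $e=0$. The Fourier transform in $a$ of the inner integral is $\hat\eta(-\tau)\hat f(-\tau p,\tau)$. Apply Plancherel's theorem and substitute $p\mapsto\tau p$. ∎

*Proof of Theorem 3(a).* Fix a smooth compactly supported function $N$ whose moments of order at most $d$ vanish, with $N=1$ on $[0,1]$ and $N=-1$ on $[2,3]$. Let $w=\gamma B^{-1/d}$ for a small constant $\gamma$. Draw $(a,p)$ uniformly from a small fixed cube around $(\frac16,0)$. On $W$, put $\ell(x)=v-a-\langle p,z\rangle$ and $\xi=N'(\ell/w)$. By Lemma B.5, $\mathbb E\langle\xi,f\rangle^2\lesssim w^{d+1}\|f\|_2^2$.

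Let $P_0$ be averaging over a grid so fine that always $\|\xi-P_0\xi\|_2\le\gamma\sqrt w$. Let $P$ be the orthogonal projection onto $P_0V_1$. The space $V_1$ does not depend on $\mu$ or $\nu$. Summing over an orthonormal basis, we find $(a,p)$ with $\|P\xi\|_2^2\lesssim Bw^{d+1}\le\gamma^2w$.

The function $\xi'=P_0\xi-P\xi$ is orthogonal to $V_1$, and

$$
\|\xi'-\xi\|_2\lesssim\gamma\sqrt w,\qquad\|\xi'\|_1\le\|\xi'\|_2\le C_0\sqrt w .
$$

It is constant on grid cells, so its supremum is bounded independently of $V_1$. This allows $M$ to be fixed in advance.

Let $F(t)=\int_{\{\ell<tw\}}\xi'$. By Cauchy–Schwarz, $F-wN$ varies by $O(\gamma w)$ on $[0,3]$. Hence $|F|\ge w/2$ throughout one of the intervals $[0,1]$ and $[2,3]$, which we call $I$. Moreover, $\int_{\{\ell\in wI\}}|\xi'|\lesssim\gamma w$, since $\xi$ vanishes there.

Set $\mu^\pm=(|\xi'|\pm\xi')/(C_0\sqrt w)$, and complete both to probability densities by adding the same mass away from the slab $\{\ell\in wI\}$. They have the same relaxed features. Fix $t_0\in wI$, and let $q$ be the mean of the two numbers $\mu^\pm\{\ell<t_0\}$.

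Let $\nu$ have atoms $y_0,y_1\in Y$ with masses $q$ and $1-q$, where $y_1-y_0=\frac15(-p,1)$. Up to a constant, a dual potential is described by the threshold $t$ such that $\{\ell<t\}$ is sent to $y_0$. The dual objective is concave in $t$, with derivative $\frac25(q-\mu\{\ell<t\})$. On $wI$, the derivatives for $\mu^+$ and $\mu^-$ have opposite signs and size $\gtrsim\sqrt w$. Every threshold therefore loses $\gtrsim w^{3/2}$ in one of the two problems.

The dual objective is linear in $\mu$, so the combination of transport costs in Lemma B.2(iii) is $\gtrsim w^{3/2}$. This persists when the atoms are spread over sufficiently small balls. ∎

### B.5 Proof of Theorem 3(b)

The first lemma says that, after slight damping, a sum of independent oscillating functions is nearly invisible to a given subspace. Its norms and inner products are taken with respect to $\sigma$.

**Lemma B.6.** *Let $\sigma$ be a probability measure on a disjoint union $X_1\cup\dots\cup X_n$. Let $V\subset L^\infty(\sigma)$ have dimension at most $B$, where $B\ge8$. Let $\beta,\zeta_1,\dots,\zeta_n$ be independent random variables with finitely many values. Let $\xi_i$ be a function supported on $X_i$ and determined by $(\beta,\zeta_i)$, such that*

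$$
|\xi_i|\le D,\qquad\mathbb E\langle\xi_i,f\rangle^2\le\lambda\|f\|_2^2\quad\text{for all }f\in L^2(\sigma).
$$

*For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $C_\gamma B^2\lambda D^3\log^5B\le n$, then there are a deterministic function $0\le\omega\le1$ and numbers $\pi_i=\pi_i(\beta,\zeta_i)\in[0,1]$ such that*

$$
\int(1-\omega)\,d\sigma\le\gamma,\qquad\sum_i\mathbb E(1-\pi_i)\le\gamma n,\qquad\mathbb E\sup_{f\in V,\ \|f\|_1\le1}\langle\Xi,\omega f\rangle\le\gamma,
$$

*where $\Xi=\sum_i(\pi_i\xi_i-\mathbb E[\pi_i\xi_i\mid\beta])$.*

*Proof.* Let $\mathcal K$ be the compact convex set of random elements $F\in V$ with $\|F\|_1\le1$. For $F\in\mathcal K$, put

$$
F_i=\mathbb E[F\mid\beta,\zeta_i]-\mathbb E[F\mid\beta],\qquad\mathbf F=(F_1,\dots,F_n),\qquad G=\Big(\sum_iF_i^2\Big)^{1/2}.
$$

**Step 1: $\mathbb E\|G\|_1\le A:=C\log B$.** Let $q=\log B$ and $1/p+1/q=1$. Fix $x$ and condition on $\beta$. For any functions $v_i(\zeta_i)$, Rosenthal's inequality gives

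$$
\sum_i\mathbb E[F_i(x)v_i]=\mathbb E\Big[F(x)\sum_i(v_i-\mathbb Ev_i)\Big]\le Cq\,(\mathbb E|F(x)|^p)^{1/p}\max\{N_2(v),N_q(v)\}.
$$

By duality, $(F_i(x))_i$ is a sum of two such tuples, whose $N_2$ and $N_p$ norms, respectively, are at most $Cq(\mathbb E|F(x)|^p)^{1/p}$. Since $p\le2$, each of these norms dominates the expected Euclidean length. Hence $\mathbb EG(x)\lesssim q(\mathbb E|F(x)|^p)^{1/p}$.

An Auerbach basis of $V\subset L^1(\sigma)$ gives a function $\psi$ with $|F|\le\psi$ and $\int\psi\,d\sigma\le B$. So $(\mathbb E|F|^p)^{1/p}\le\psi^{1/q}(\mathbb E|F|)^{1/p}$. By Hölder's inequality, this has integral at most $B^{1/q}=e$.

**Step 2: the weights.** Put $R=A/\gamma$, and define

$$
\omega=\min\Big\{1,\frac R{\mathbb EG}\Big\},\qquad e_i=\langle\xi_i,\omega F_i\rangle,\qquad\pi_i=\min\Big\{1,\frac{DR}{n|e_i|}\Big\}.
$$

We have $\sum_i\mathbb E|e_i|\le DA$. Markov's inequality gives the first two conclusions, for every $F$.

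The weights depend continuously on $F$. Let $U(F,F')=\mathbb E\langle\Xi,\omega F'\rangle$, where $\Xi$ and $\omega$ are built from $F$. By Fan's inequality, it suffices to show that $U(F,F)=\sum_i\mathbb E\,\pi_ie_i\le\gamma$ for every $F$.

**Step 3: a rank bound.** Let $K_1=3DR^2$ and $K_2=27D^3R^4$. Put $m_i=\int_{X_i}G\,d\sigma$ and $s_i=\pi_i1\{m_i\le K_1/n\}$. At most $n\|G\|_1/K_1$ indices have $m_i>K_1/n$. They contribute at most $DRA/K_1=\gamma/3$ to $U(F,F)$.

The remaining contribution is $\mathbb E\operatorname{tr}M$, where $M_{ij}=s_i\langle\xi_i,\omega F_j\rangle$. Row $i$ of $M$ has length at most $s_iDm_i$, so $\|M\|_{\rm HS}^2\le D^2K_1\|G\|_1/n$.

The matrix $\Gamma=\int\mathbf F\mathbf F^\top G^{-1}d\sigma$, with $0/0=0$, has trace $\|G\|_1$. Let $\Pi$ be its spectral projection for the eigenvalues above $K_2/n$. The rank of $\Pi$ is at most $n\|G\|_1/K_2$, so

$$
\mathbb E|\operatorname{tr}(M\Pi)|\le DA\sqrt{K_1/K_2}=\gamma/3 .
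$$

Finally, $\mathbb E\operatorname{tr}(M(I-\Pi))$ is the Hilbert–Schmidt inner product of two operators from $L^2(\sigma)$ to square-integrable random vectors:

$$
\mathcal Wf=\big(s_i\langle\xi_i,f\rangle\big)_i,\qquad\mathcal Tf=(I-\Pi)\int\omega f\,\mathbf F\,d\sigma .
$$

The sets $X_i$ are disjoint, so $\|\mathcal W\|\le\sqrt\lambda$. The operator $\mathcal T$ vanishes on $(\omega V)^\perp$, so its rank is at most $B$. For a random vector $y$, put $y'=(I-\Pi)y$. Cauchy–Schwarz gives

$$
\mathbb E\,y^\top\mathcal Tf\le\big(\mathbb E\,y'^\top\Gamma y'\big)^{1/2}\Big(\int\omega^2f^2\,\mathbb EG\,d\sigma\Big)^{1/2}\le\sqrt{K_2R/n}\;(\mathbb E\|y\|^2)^{1/2}\|f\|_2 .
$$

The inner product is therefore at most $B\sqrt{\lambda K_2R/n}$. By hypothesis, this is at most $\gamma/3$. ∎

The second lemma says that one potential cannot serve many parallel hypersurfaces.

**Lemma B.7.** *Let $f=\|\cdot\|^2-2\phi$ with $\phi\in\mathcal F$, and put $s(x,y)=c(x,y)-f(x)-f^c(y)$. Let $u:[0,1]^m\to[\frac18,\frac14]$ have gradient and Hessian of norm at most $1$. Let $J\ge1$ be an integer, let $0<(J+2)t\le\frac18$, and put $\delta=t/J$. Define*

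$$
\Sigma_j=\{(z,v):|v-u(z)-jt|\le\delta\},\qquad Y(T)=\{y\in Y:\min_{x\in T}s(x,y)\le\delta\}.
$$

*Then $\sum_{|j|\le J}|Y(\Sigma_j)|\lesssim1$.*

*Proof.* Put $\hat\phi(z,v)=\phi(z,u(z)+v)+\|z\|^2$ for $z\in[0,1]^m$ and $|v|\le\frac18$. Writing $\phi$ as a supremum of affine functions shows that $\hat\phi-\|z\|^2/2$ is convex.

Let $y=(y',y_d)\in Y(\Sigma_j)$. Since $s$ is Lipschitz, some point $(z_0,jt)$ minimizes

$$
\phi(z,u(z)+v)-\langle y',z\rangle-y_d(u(z)+v)
$$

to within $O(\delta)$. Let $q$ be the point of $\sqrt\delta\,\mathbb Z^m$ nearest to $y'+y_d\nabla u(z_0)+2z_0$. The function $\langle y'-q,z\rangle+y_du(z)+\|z\|^2$ is $1$-strongly convex and has gradient $O(\sqrt\delta)$ at $z_0$. So $z_0$ minimizes it to within $O(\delta)$. Adding the two functions, we see that $(z_0,jt)$ minimizes $\hat\phi(z,v)-\langle q,z\rangle-y_dv$ to within $O(\delta)$.

This has two consequences. First, $z_0$ is within $O(\sqrt\delta)$ of the exact minimizer of $\hat\phi(\cdot,jt)-\langle q,\cdot\rangle$. Hence $(q,j,y_d)$ determines $y'$ to within $O(\sqrt\delta)$.

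Second, $\chi_q(v)=\min_z(\hat\phi(z,v)-\langle q,z\rangle)$ is convex and $1$-Lipschitz. Comparing $v=jt$ with $v=(j\pm1)t$ confines $y_d$ to an interval of length $(\Delta_t\chi_q(jt)+C\delta)/t$. For fixed $q$, these lengths sum over $j$ to $O(1)$, by telescoping.

Each $q$ thus contributes total volume $O(\delta^{m/2})$, and $q$ takes $O(\delta^{-m/2})$ values. ∎

*Proof of Theorem 3(b).* We may assume that $B$ is large. Let $\nu$ be uniform on $Y$ and put $b=B^{-2/(d-4)}$. For $0\le r\le L+1$, let $w_r$ be $b^{1-3^{-r}}$ rounded down to a power of $4$. Then $w_0=1$ and $w_{r+1}/w_r\to0$ as $B\to\infty$.

**A random hypersurface.** For $1\le r\le L+1$, the *cubes of level $r$* are the dyadic cubes in $[0,1]^m$ of side $\sqrt{w_{r-1}}$. Let $H$ be the set of points that lie, at every level, in the closed concentric cube of half the side. Then $|H|=2^{-m(L+1)}$.

Fix a smooth cutoff $\chi$ supported in $(-\frac12,\frac12)^m$ and equal to $1$ on $[-\frac14,\frac14]^m$. Put $u_0=\frac16$. On a cube $Q$ of level $r$ with center $z_Q$, define

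$$
u_r(z)=u_{r-1}(z)+\kappa w_{r-1}\,\chi(\bar z)\big(\alpha_Q+\langle p_Q,\bar z\rangle\big),\qquad\bar z=\frac{z-z_Q}{\sqrt{w_{r-1}}}.
$$

The parameters $(\alpha_Q,p_Q)$ are independent and uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}^d$, where $N$ is sufficiently large in terms of $B$. The constant $\kappa$ is small enough that $|u_r-u_{r-1}|\le w_{r-1}/100$ and that $u_{L+1}$ satisfies the hypotheses of Lemma B.7. Let $\mathcal G_r$ be the $\sigma$-field generated by the levels up to $r$.

Let $\sigma_r$ be the uniform probability density on the tube

$$
T_r=\{(z,v):z\in H,\ |v-u_r(z)|\le w_r/10\}.
$$

Fix a bounded signed kernel on $[-\frac1{20},\frac1{20}]$ with integral $1$ and vanishing moments of orders $1,\dots,d$. Let $k_r$ be its rescaling by $w_r$, again with integral $1$, and let $*$ denote convolution in $v$. The vertical $(w_r/20)$-neighborhood of $T_{r+1}$ lies in $T_r$. Using this and the random offsets $\alpha_Q$, we get

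$$
|k_r*\sigma_{r+1}|\lesssim\sigma_r,\qquad\mathbb E[\sigma_{r+1}\mid\mathcal G_r]\lesssim\sigma_r.\tag{6}
$$

**The invariant.** Take $M=C/w_{L+1}$ with $C$ large. We construct $\mathcal G_r$-measurable admissible densities $\mu_r$ and weights $0\le\Omega_r\le1$ such that

$$
\mu_{r+1}-\mu_r\perp V_r(\mu_r),\qquad\mu_r\gtrsim\Omega_{r-1}\sigma_{r-1}+\Omega_r\sigma_r.\tag{7}
$$

The weights factor as $\Omega_r=\Omega_r'\varpi_r$. Here $\Omega_r'\le\Omega_{r-1}$ is $\mathcal G_{r-1}$-measurable, and $\varpi_r(z)\in[0,1]$ is $\mathcal G_r$-measurable and constant on cubes of level $r$. We start with $\mu_1=(\sigma_0+\sigma_1)/2$ and all weights equal to $1$. By Lemma B.2(i) and (7), the space $V_r=V_r(\mu_r)$ is $\mathcal G_{r-1}$-measurable.

**Applying Lemma B.6.** Let $1\le r\le L$ and condition on $\mathcal G_{r-1}$. Take $\sigma=\sigma_{r-1}$ and $V=\Omega_r'V_r$. The sets $X_Q$ are the parts of $T_{r-1}$ above the $n=w_r^{-m/2}$ cubes $Q$ of level $r+1$. Let $\beta$ be the parameters of level $r$, and let $\zeta_Q=(\alpha_Q,p_Q)$. Put

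$$
\xi_Q=1_{X_Q}\,\varpi_r\,\frac{\sigma_{r+1}-k_r*\sigma_{r+1}}{\sigma_{r-1}}.
$$

We can take $D\lesssim w_{r-1}/w_{r+1}\lesssim b^{-8/9}$.

The numerator of $\xi_Q$ is $|H|^{-1}1_H(z)\,\eta(v-u_{r+1}(z))$, where

$$
|\hat\eta(\tau)|^2\le|1-\hat k_r(\tau)|^2\lesssim|w_r\tau|^m .
$$

On $Q\cap H$, level $r$ adds an affine function to the surface. Its offset has range $\kappa w_{r-1}$ and its slopes have range $\kappa\sqrt{w_{r-1}}$. Drop the factor $\varpi_r\le1$, and suppose first that these parameters are continuous and uniform. Lemma B.5 then gives the second-moment hypothesis with

$$
\lambda\lesssim(w_r/\sqrt{w_{r-1}})^m .
$$

The numerator depends continuously in $L^2$ on all parameters, so this bound persists on the finite grid once $N$ is large.

Since $w_r^3/w_{r-1}\lesssim b^2$ and $B^2=b^{3-m}$, we obtain

$$
B^2\lambda D^3/n\lesssim b^{3-m}\,b^m\,b^{-8/3}=b^{1/3}.
$$

Thus Lemma B.6, with $B+1$ in place of $B$, applies for any fixed $\gamma$ once $B$ is large.

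**Moving the mass.** Let $\omega$, $\pi_Q$ and $\Xi$ be given by the lemma, and let $Z$ be the supremum in its conclusion. Put $\Omega'_{r+1}=\omega\Omega_r$, and put $\varpi_{r+1}=\pi_Q1\{Z\le1\}$ on $Q$. When $Z\le1$, (6) gives the pointwise bound

$$
|\Omega_{r+1}\sigma_{r+1}-\omega\,\Omega_r'\,\Xi\,\sigma_{r-1}|\lesssim\Omega_r\sigma_r .
$$

When $Z>1$, we have $\Omega_{r+1}=0$. In both cases, for all $f\in V_r$,

$$
\Big|\int f\,\Omega_{r+1}\,d\sigma_{r+1}\Big|\le\int|f|\,\Omega_r'\,d\sigma_{r-1}+C\int|f|\,\Omega_r\,d\sigma_r\le C_r\int|f|\,d\mu_r ,
$$

where $C_r\ge1$ is a constant. By the Hahn–Banach theorem, there is a function $|\psi|\le C_r$ with $\Omega_{r+1}\sigma_{r+1}-\psi\mu_r\perp V_r$. Define

$$
\mu_{r+1}=\mu_r+\frac{\Omega_{r+1}\sigma_{r+1}-\psi\mu_r}{2C_r}.
$$

This satisfies (7). It has mass one because $1\in V_r$. The bound $\mu_{r+1}\le\frac32\mu_r+\sigma_{r+1}$ keeps all the densities below $M$.

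Little mass is lost to the weights. Iterating (6) shows that each factor $\omega$ reduces $\mathbb E\int\Omega_{L+1}d\sigma_{L+1}$ by $O(\gamma)$. The same is true of each factor $\varpi_{r+1}$, because $\sigma_{L+1}(X_Q)\lesssim1/n$ and $\mathbb P(Z>1)\le\gamma$. For a small constant $\gamma$, there is therefore a constant $\vartheta>0$ with

$$
\mathbb E\,\mu_{L+1}(T_{L+1})\ge2\vartheta.\tag{8}
$$

**The output misses the last level.** The densities $\mu_{L+1}$ and $\mu_L$ have the same relaxed features. Hence the output $g$ on $Y$ and the function $f=g^\nu$ are $\mathcal G_L$-measurable.

Let $J$ be a large constant dividing $N$. Put $t=\kappa w_L/J$ and $\delta=t/J$, so that $w_{L+1}\le\delta$ for large $B$. Use Lemma B.7 with $u=u_{L+1}$. For $0\le j<J$, add $j/J$ modulo $1$ to every offset of level $L+1$. This preserves their law and leaves $f$ unchanged, and it moves $T_{L+1}$ into $\Sigma_j\cup\Sigma_{j-J}$. Averaging over $j$ gives

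$$
\mathbb E\,\nu(Y(T_{L+1}))\le C/J\le\vartheta .
$$

Take a realization of $\mu_{L+1}$ with the same mass on $T_{L+1}$, and let $\pi$ be an optimal unregularized plan from it to $\nu$. Lemma B.1(ii) says that $\int s\,d\pi\le\mathcal E_\epsilon(\mathrm S)+C\bar\epsilon$. By Markov's inequality,

$$
\mu_{L+1}(T_{L+1})\le\nu(Y(T_{L+1}))+\frac{\mathcal E_\epsilon(\mathrm S)+C\bar\epsilon}\delta .
$$

Taking expectations and using (8), we obtain $\mathcal E_\epsilon(\mathrm S)+C\bar\epsilon\ge\vartheta\delta\gtrsim w_L$. ∎

### B.6 Proof of Proposition 6

Let $Z\subset\mathcal X$ be a grid of spacing comparable to $\sqrt\delta$, and put $\gamma=\delta/\log|Z|$, where $|Z|$ is the number of its points. For $u\in\mathbb R^Z$, define

$$
f_u(x)=-\gamma\log\sum_{z\in Z}e^{(u_z-2\|x-z\|^2)/\gamma},\qquad g_u=f_{-u},\qquad F(u)=\int f_u\,d\mu+\int g_u\,d\nu .
$$

Taking $z$ nearest to $(x+y)/2$ shows that $f_u(x)+g_u(y)\le c(x,y)+C\delta$.

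Let $f^*$ be an optimal unregularized potential, and put $u_z^*=\min_x(2\|x-z\|^2-f^*(x))$. This is Lipschitz in $z$. Since $2\|x-z\|^2+2\|z-y\|^2\ge c(x,y)$, we have $F(u^*)\ge\mathrm{OT}_0-2\delta$.

The function $F$ is concave, with gradient $q-p$. Here $p$ and $q$ are the softmax weights of $f_u$ and $g_u$, averaged over $\mu$ and $\nu$. Starting from $u=0$, each layer pools $p$ and $q$ and replaces $u$ by $u+\frac\gamma2\log(q/p)$. By Jensen's inequality, $F$ increases by at least

$$
-2\gamma\log\sum_z\sqrt{p_zq_z}\ge\gamma\|p-q\|_1^2/4 .
$$

The updated $u$ is half the difference of two soft transforms for the cost $2\|\cdot-z\|^2$, so it is Lipschitz in $z$. Concavity then gives $F(u^*)-F(u)\lesssim\|p-q\|_1$. A positive deficit $r$ therefore falls by $\gtrsim\gamma r^2$ in each layer, and it is at most $\delta$ after $O(1/(\gamma\delta))$ layers. Each layer uses $O(|Z|)=O(\delta^{-d/2})$ operations. Output $g_u$ and apply Lemma B.1(i) to $(f_u-C\delta,g_u)$. ∎

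### B.7 Proof of Theorem 7

**(b)** We have $\int(g^{k+1}-g^k)\,d\nu=\epsilon\,\mathrm{KL}(\nu\|\pi_2^k)$. Similarly, $\int(f^{k+1}-f^k)\,d\mu$ is $\epsilon$ times a KL divergence. By Pinsker's inequality, the gap falls by at least $\epsilon\,\mathrm{err}_k^2/2$ in step $k$. Hence $T_\eta\le2\,\mathrm{gap}_\epsilon(g^0)/(\epsilon\eta^2)$, and Theorem 2(b) applies.

**(a)** Correcting one marginal changes the plan, and hence the other marginal, by at most the current $L^1$ violation. So $\mathrm{err}_k$ is nonincreasing. Define $h$ by $6(B+1)h^d=1$, and let $\gamma$ be a small constant. It suffices to find, for any integer $1\le k\le\gamma^5h^2/\bar\epsilon$, an input with $\mathrm{err}_k>1/10$.

Let $\mu^0$ and $\nu$ be uniform on $W$ and $Y$, and take $M=5$. Let $g^0$ be the output determined by $\mathbf b(\mu^0)$, and let $f^0=(g^0)^\nu$. Put

$$
\bar g(y)=\min_{x\in W}\big(c(x,y)-f^0(x)\big),\qquad\bar f(x)=\min_{y\in Y}\big(c(x,y)-\bar g(y)\big)=\|x\|^2-2\phi(x).
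$$

These two functions are hard transforms of each other on $W\times Y$. By averaging over translates, choose a grid of cubes $Q_j$ of side $h$ such that $\nabla\phi(x)$ is within $\gamma h$ of a cube boundary only on a set of $x\in W$ of volume $O(\gamma)$. Put $W_j=\{x\in W:\nabla\phi(x)\in Q_j\}$ and $m_j=\mu^0(W_j)$.

Index $j$ by the cubes that meet $Y$. Let $s$ be an extreme point of the set of vectors with $|s_j|\le1$ and $\sum_js_j1_{W_j}\perp V_L(\mu^0)$. All but at most $B+1$ coordinates are $\pm1$, and $\nu(Q_j)\le3h^d$. Hence

$$
\sum_j|s_j|\,\nu(Q_j)\ge1/2.\tag{9}
$$

Let $\mu^\pm$ be realizations of the densities equal to $(1\pm s_j/2)\mu^0$ on $W_j$. Choose them to preserve the masses of all $W_j$ and of the cells of a grid much finer than $\epsilon$. Both inputs receive the initialization $g^0$, and (4) applies to $\mu^\pm$ and to $\nu$.

Transforms are nonexpansive in the uniform norm. By (4) and induction, $|f^k-\bar f|+|g^k-\bar g|\lesssim k\bar\epsilon$ on $W\times Y$. Put $\tau=\gamma^4h^2$. The $\pi^k$-mass of $\{c-\bar f-\bar g>\tau\}$ is then at most

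$$
e^{(Ck\bar\epsilon-\tau)/\epsilon}\le e^{-1/(2\gamma)}\lesssim\gamma .
$$

Outside this set, $y\in\partial_\tau\phi(x)$, and so

$$
\|y-\nabla\phi(x)\|\le\frac{a_\phi(x,[-\sqrt\tau,\sqrt\tau]^d)+\tau}{\sqrt\tau}.
$$

By (3), the right side has $\mu^\pm$-mean $O(\sqrt\tau)=O(\gamma^2h)$. It exceeds $\gamma h$ with probability $O(\gamma)$. Hence $y$ and $\nabla\phi(x)$ lie in the same cube, except on a set of $\pi^k$-mass $O(\gamma)$.

Suppose that $\mathrm{err}_k\le1/10$ for both inputs. For small $\gamma$ and both signs, it follows that

$$
\sum_j\big|(1\pm s_j/2)\,m_j-\nu(Q_j)\big|\le1/8 .
$$

Adding and subtracting gives $\sum_j|m_j-\nu(Q_j)|\le1/8$ and $\sum_j|s_j|m_j\le1/4$. Then $\sum_j|s_j|\nu(Q_j)\le3/8$, which contradicts (9). ∎
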